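# The Erasure Compression Method and its Application to Learning Weakly Convex Concepts with Rapidly Mixing Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weakly convex concepts in the Hamming space are unions of well-separated subcubes. We show that they can be learned in quasi-polynomial time from positive examples alone, provided that the distribution on each block mixes rapidly, also after conditioning on coordinates. The output is a weakly convex hypothesis that has no false positives and no more blocks than the target. The distributions need not belong to a parametric family, and their marginals may be arbitrarily small. With labeled examples, we learn every DNF in quasi-polynomial time whenever the positive examples follow a mixture of polynomially many spectrally independent distributions. The negative examples may follow any distribution, and for disjoint blocks the result holds agnostically. The exponents are linear in the mixing or independence constant. Both results rest on one algorithm, which constructs a linear space approximating all subcubes without first identifying the mixture components. For a bounded mixing constant and polynomially many blocks in dimension $d$, the running time $d^{O(\log d)}$ matches a statistical query lower bound.

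**Keywords:** concept learning · weak convexity · DNF · spectral independence · clustering · agnostic learning

## 1 Introduction

A basic question in concept learning is whether a concept made of several simple regions can be learned when the examples do not reveal which region they come from. *Weak convexity* gives this question a geometric form. A weakly convex Boolean function is a union of subcubes, called *blocks*, that are far from one another [11]. Stadtländer, Horváth, and Wrobel extended this notion to metric spaces [26]. They later proposed the Local Convexification Method [27], which looks for a consistent hypothesis with few blocks by joining nearby blocks greedily. It performs well experimentally, but comes without a generalization guarantee. They ask whether their approach can be adapted to *unsupervised* learning, in analogy with density-based clustering, and whether it can tolerate *misclassified* examples.

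We study these two learning problems in Hamming spaces over finite alphabets. In density-based clustering, a cluster is a region in which the distribution is well connected. In high dimension this connectivity is usually invisible in the sample, since examples from the same block can be as far apart as examples from different blocks. We show that convexity makes the connectivity usable nevertheless.

Our first result is an unsupervised learner (Theorem 4). Suppose that the target has $s$ blocks in $\{0,1\}^d$ at pairwise distance at least three. Suppose also that, on each block, single-coordinate resampling has relaxation time at most $\kappa$ sweeps, and that this remains true after fixing any coordinates. Then the blocks can be recovered up to probability mass $\varepsilon$, from positive examples and with constant confidence, in time
$$d^{O(\kappa\log(\kappa sd/\varepsilon))}.$$
Every product distribution has $\kappa=1$, and many distributions with dependencies or hard constraints have constant $\kappa$.

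Our second result uses labels and needs no separation (Theorem 3). If the distribution on the target is a mixture of $k$ distributions that are $\kappa$-spectrally independent, then $s$-term DNFs are learnable in time
$$k^{O(1)}\,d^{O(\log d+\kappa\log(s/\varepsilon))}.$$
Nothing is assumed about the distribution outside the target. For pairwise disjoint blocks the labels may be arbitrary, and the error exceeds that of the target by at most $\varepsilon$. The hypothesis in this result is improper.

Both results follow from the ERASURE COMPRESSION METHOD (ECM). Erase most coordinates of an example at random. The indicator of a subcube can be expressed through averages of bounded *product* functions of the erased example. Product functions can be built one coordinate at a time, and after each coordinate ECM discards the directions that averaging nearly destroys. We prove that few directions survive on any mixture of spectrally independent distributions.

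Section 1.1 discusses earlier work, and Section 2 fixes the notation. Section 3 introduces the distributional assumptions and bounds the number of surviving directions. Section 4 contains two negative results and the algorithm. Section 5 derives the learning results, and Section 6 lists limitations and open problems.

### 1.1 Related Work

Polynomial-size DNFs are learnable in quasi-polynomial time under the uniform distribution [28], also from uniformly random satisfying assignments [8]. The distribution-free algorithm of [20] takes time $2^{\tilde O(d^{1/3})}$. Polynomial regression extends to product distributions and small mixtures of them [3]. Recent work [5, 14] extends it to $\mathsf{AC}^0$ under various high-temperature graphical models. These results cover more concepts than ours. However, they approximate the target by one low-degree polynomial, which is impossible for the mixtures considered here (Proposition 2).

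Algorithms for mixtures of product distributions and subcubes [6, 13] estimate a parametric density. Our distributions need not have a short description, and we do not estimate them. Mixtures of Euclidean distributions satisfying a Poincaré inequality can be clustered when their means are sufficiently far apart [21]. Our blocks may be at constant distance.

We use several known ideas. The recursion in Theorem 1 is the local-to-global argument of Kaufman and Oppenheim [19] and Alev and Lau [1], who also use it to count eigenvalues. Lemma 2 is a form of the inverse for lossy population recovery [9, 22]. Extending a space by one coordinate and then truncating it is the principle of density matrix renormalization and tensor-train rounding [24, 29]. Our reweighting step is a spectral filter in the sense of [10]. The last steps of our two learners follow regression-based agnostic learning [18] and spectral clustering within a function class [15]. The new contribution is the combination of erasure with sequential compression, and the guarantees that result from it.

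## 2 Preliminaries

Let $d,q\ge2$, let $\Sigma=\mathbb Z_q$, and equip $X=\Sigma^d$ with the Hamming distance. A *box* is a set $A_1\times\dots\times A_d$ with $A_t\subseteq\Sigma$. Boxes are geodesically convex, and for $q=2$ the nonempty boxes are the subcubes. A set is *$\theta$-convex* if it contains all geodesics between any two of its points at distance at most $\theta$. A union of boxes at pairwise distance greater than $\theta$ is $\theta$-convex. For $q=2$ and $\theta\ge2$, every $\theta$-convex set has this form [11, 27].

We write $|\cdot|$ for the Euclidean norm, $\langle a,v\rangle=\sum_i a_iv_i$, and $\|g\|_P$ for the norm in $L_2(P)$. For measures, $P_0\le P$ is meant pointwise. The singular values of an operator $U$ are $\mathrm{sv}_1(U)\ge \mathrm{sv}_2(U)\ge\cdots$, padded with zeros. We use Horn's inequality [16]:
$$\prod_{i\le n}\mathrm{sv}_i(UV)\le\prod_{i\le n}\mathrm{sv}_i(U)\,\mathrm{sv}_i(V).\tag{1}$$

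Fix $\rho\in(0,1/2)$ and let $Y=(\Sigma\cup\{*\})^d$. An *erasure* $y\in Y$ of $x\in X$ keeps each coordinate independently with probability $\rho$ and replaces the others by $*$. For a measure $P$ on $X$, let $P^\rho$ be the induced measure on $Y$. For a function $h$ on $Y$, define
$$Th(x)=\mathbb E[h(y)\mid x].$$
By Jensen's inequality, $\|Th\|_P\le\|h\|_{P^\rho}$.

Running times refer to real arithmetic, with eigendecompositions computed in polynomial time. All estimates in our algorithms are of the following two kinds.

**Lemma 1.** *Let $F$ be an evaluable function with values in $\mathbb R^n$ and $|F|\le M$. Each of the following can be obtained with probability $1-\delta$, using a number of samples polynomial in $n,M,d,q,1/\zeta$, and $\log(1/\delta)$:*

*(i) a positive semidefinite matrix within operator norm $\zeta$ of $\mathbb E[FF^\top]$, for any distribution that can be sampled;*

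*(ii) if $F$ is defined on $Y$, an evaluable function $\bar F$ with $|\bar F|\le M$ and $|\bar F(x)-TF(x)|\le\zeta$ for all $x\in X$.*

*Proof.* For (i), apply Hoeffding's inequality to each entry of the empirical matrix. For (ii), draw a list of erasure patterns once, and let $\bar F(x)$ be the average of $F$ over these erasures of $x$. Apply Hoeffding's inequality and a union bound over the $n$ coordinates and the $q^d$ points. □

## 3 Mixing Block Systems

We consider two problems.

**Problem 1 (Block Recovery).** *Given* samples from a distribution supported on an unknown union of separated boxes, *find* sub-boxes of these blocks, at most one per block, that cover probability mass at least $1-\varepsilon$.

**Problem 2 (Agnostic Learning).** *Given* samples $(x,b)\in X\times\{0,1\}$, *find* a classifier $h$ whose error $\mathrm{err}(h)=\Pr[h(x)\ne b]$ is at most $\mathrm{err}(C)+\varepsilon$, where $C$ is an unknown union of boxes.

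If the distribution on a subcube is uniform, then $O(\log d)$ of its examples generate it with high probability. One can then search over small subsets of the sample. This approach fails for sparse data.

*Example 1.* Let a block have $d/2$ free Boolean coordinates, each independently equal to $1$ with probability $d^{-1/2}$. Among $\sqrt d/2$ examples, a given free coordinate takes the value $1$ with probability at most $1/2$. A fresh example therefore lies in their convex hull with probability at most $(1-d^{-1/2}/2)^{d/2}\le e^{-\sqrt d/4}$. □

A *pinning* of a distribution is its conditional distribution given the values of some coordinates, possibly none, where these values have positive probability. A *random move* from $x$ is the point $x'=x+ce_t$, with $t\in[d]$ and $c\in\mathbb Z_q$ uniform and independent.

**Definition 1.** *Let $\mu$ be a distribution on $X$, and let $\kappa,\Lambda\ge1$.*

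*(α) $\mu$ is* $\kappa$-spectrally independent *(cf. [2]) if every pinning satisfies, for all $f_1,\dots,f_d:\Sigma\to\mathbb R$,*
$$\mathrm{Var}\Big(\sum_t f_t(x_t)\Big)\le\kappa\sum_t\mathrm{Var}(f_t(x_t)).$$
*A* $(k,\kappa)$-mixture *is a nonnegative combination of at most $k$ such distributions. Its total mass need not be one.*

*(β) $\mu$ is* $\Lambda$-connected *if $\mathrm{Var}_\mu(g)\le\Lambda\,\mathbb E(g(x)-g(x'))^2$ for all $g:X\to\mathbb R$, where $x\sim\mu$ and $x'$ is a random move from $x$.*

*(γ) $\mu$ is* $\kappa$-mixing *if every pinning satisfies $\mathrm{Var}(g)\le\kappa\sum_t\mathbb E\,\mathrm{Var}(g\mid x_{-t})$ for all $g$. Here $x_{-t}$ denotes all coordinates except $t$.*

Condition (β) is a quantitative, distributional counterpart of the connectedness of blocks in [27]. Condition (γ) implies the other two.

**Proposition 1.** *A $\kappa$-mixing distribution is $\kappa$-spectrally independent and $\kappa dq$-connected.*

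*Proof.* For $g=\sum_t f_t(x_t)$ we have $\mathbb E\,\mathrm{Var}(g\mid x_{-t})=\mathbb E\,\mathrm{Var}(f_t\mid x_{-t})\le\mathrm{Var}(f_t)$. For any $g$, write the conditional variance as half the expected squared difference of two conditionally independent copies. This gives $\mathbb E\,\mathrm{Var}(g\mid x_{-t})\le\frac12\sum_c\mathbb E(g(x)-g(x+ce_t))^2$. Sum each inequality over $t$. □

*Example 2.* Product distributions are $1$-mixing by the Efron–Stein inequality. This covers Example 1 and the positive examples in the experiments of [27]. The constant $\kappa$ is independent of $d$ for hard-core models on bounded-degree graphs strictly inside the uniqueness regime [7]. The same holds for Ising models with arbitrary external fields whose interaction matrix has spectrum in $[0,1-c]$ for a fixed $c>0$ [12]. □

The following quantity governs the running time of our algorithm.

**Definition 2 (Erasure Rank).** *For a finite measure $P$ on $X$ and $\sigma>0$, let $\mathrm{rk}_\sigma(P)$ be the least codimension of a subspace of $\mathbb R^Y$ on which $\|Th\|_P\le\sigma\|h\|_{P^\rho}$.*

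**Theorem 1.** *Let $\rho=1/(48\kappa)$, $\sigma\in(0,1)$, and $r=\lceil4\log_2(2/\sigma^2)\rceil$. Every $(k,\kappa)$-mixture $P$ satisfies*
$$\mathrm{rk}_\sigma(P)\le2k(dq)^{r-1}.$$

*Proof.* The squares of both norms in Definition 2 are linear in $P$. By intersecting the subspaces of the components, it suffices to treat one $\kappa$-spectrally independent distribution $\mu$. Put $N_1=(dq)^{r-1}$. We show that $T:L_2(\mu^\rho)\to L_2(\mu)$ has $\mathrm{sv}_{2N_1}(T)\le\sigma$. If $r>d$, this follows from $\dim L_2(\mu)\le q^d\le N_1$. So assume $r\le d$.

*One level.* Let $\mu_j$ be the law of $(A,x_A)$, where $x\sim\mu$ and $A$ is a uniform $j$-subset of $[d]$. Define the contraction $U_j:L_2(\mu_j)\to L_2(\mu_{j+1})$ by
$$U_jh(A,x_A)=\frac1{j+1}\sum_{t\in A}h(A\setminus t,\,x_{A\setminus t}).$$
Let $1\le j<d$ and $h\in L_2(\mu_j)$. Condition on $(A,x_A)$ with $|A|=j-1$, and put $n=d-j+1$. For $t\notin A$, let $f_t(x_t)=h(A\cup t,x_{A\cup t})$. Let $m$ and $v$ be the averages of $\mathbb Ef_t$ and $\mathbb Ef_t^2$ over $t\notin A$. Then $m=U_{j-1}^*h(A,x_A)$ and $\sum_t\mathrm{Var}(f_t)\le n(v-m^2)$. Spectral independence gives
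$$\frac1{n(n-1)}\sum_{t\ne u}\mathbb E f_tf_u\le\frac{n^2m^2+\kappa n(v-m^2)-nv}{n(n-1)}=m^2+\gamma_j(v-m^2),$$
where $\gamma_j=(\kappa-1)/(d-j)$. Expanding $\|U_jh\|^2$ and averaging this bound over $(A,x_A)$, we obtain
$$\|U_jh\|^2\le\frac{\|h\|^2}{j+1}+\frac j{j+1}\Big((1-\gamma_j)\|U_{j-1}^*h\|^2+\gamma_j\|h\|^2\Big).$$
If $\gamma_j\le1$, the min-max principle yields, for all $i$,
$$1-\mathrm{sv}_i(U_j)^2\ge\frac j{j+1}(1-\gamma_j)\big(1-\mathrm{sv}_i(U_{j-1})^2\big).\tag{2}$$

Let $L=\lfloor d/(2\kappa)\rfloor$. For $j<L$ we have $\gamma_j\le\kappa/d$, so the product of the factors $1-\gamma_j$ in this range is at least $1/2$. The operator $U_{r-1}$ has rank at most $N_1$. Iterating (2) from this level gives
$$\mathrm{sv}_i(U_j)^2\le1-\frac r{2(j+1)}\qquad(i>N_1,\ r\le j<L).\tag{3}$$

*Many levels.* Let $\ell=\max\{r-1,\lfloor6\rho d\rfloor\}$ and $V=U_{d-1}\cdots U_\ell$. We claim that $\mathrm{sv}_{2N_1}(V)^2\le2^{-r/4}$. If $\ell=r-1$, then $V$ has rank at most $N_1$. Otherwise $\ell\ge r$ and $\ell+1\le12\rho d\le(L+1)/2$. By (1) and (3),
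$$\mathrm{sv}_{2N_1}(V)^{2N_1}\le\exp\Big(-\frac{N_1r}4\sum_{j=\ell}^{L-1}\frac1{j+1}\Big)\le2^{-N_1r/4},$$
which proves the claim.

*Independent erasures.* Let $\Pi_A$ be the orthogonal projection $g\mapsto\mathbb E[g\mid x_A]$ in $L_2(\mu)$. Then $VV^*$ is the average of $\Pi_A$ over the $\ell$-subsets, and $TT^*$ is its average over the random set of kept coordinates. Since $\Pi_A\preceq\Pi_{A'}$ for $A\subseteq A'$,
$$TT^*\preceq VV^*+\Pr[\mathrm{Bin}(d,\rho)\ge\ell+1]\,I.$$
As $\ell+1\ge6\rho d$, the Chernoff bound shows that this probability is at most $2^{-(\ell+1)}\le2^{-r}$. Hence $\mathrm{sv}_{2N_1}(T)^2\le2^{1-r/4}\le\sigma^2$. □

## 4 The Erasure Compression Method

We begin with two negative results. The first shows that low-degree polynomials cannot approximate even one block under the distributions of Section 3.

**Proposition 2.** *There are a $(d+1,1)$-mixture $P$ of total mass one on $\{0,1\}^d$ and a subcube $B$ such that every polynomial $p$ with $\mathbb E_P|1_B-p|\le1/(3(d+1)^2)$ has degree $\Omega(\sqrt d)$.*

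*Proof.* Let $P$ be the average of the product distributions with biases $0,1/d,\dots,1$, and let $B=\{0^d\}$. Since $j$ is a mode of $\mathrm{Bin}(d,j/d)$, each Hamming level has mass at least $(d+1)^{-2}$. Moreover, $P$ is uniform on each level. The symmetrization of $p$ therefore approximates NOR within $1/3$ everywhere, which requires degree $\Omega(\sqrt d)$ [23]. □

The second result applies the orthogonality argument of [4] to Problem 1. A *statistical query* of tolerance $\zeta$ returns the expectation of a function $X\to[-1,1]$ within $\zeta$.

**Proposition 3.** *Let $w=2^j-1\ge3$, $d\ge2w^2$, and $\zeta\le 1$. Consider uniform distributions on $2$-convex subsets of $\{0,1\}^d$ with $2^{w-j}$ blocks. An algorithm that solves Problem 1 for them, with $\varepsilon=1/2$ and success probability $2/3$, using $m\ge1$ statistical queries of tolerance $\zeta$, satisfies*
$$m/\zeta^2\ge\frac1{3w}\Big(\frac d{2w}\Big)^{(w+1)/2}.$$

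*Proof.* Take a prime $p\in[d/(2w),d/w]$ and identify $[w]\times\mathbb F_p$ with a subset of $[d]$. The graphs of the polynomials of degree at most $(w-1)/2$ give $n=p^{(w+1)/2}$ sets $J$ of size $w$. Any two of them share at most $(w-1)/2$ elements.

Let $C_J$ consist of the points whose restriction to $J$ lies in the Hamming code of length $w$. It has $2^{w-j}$ blocks at pairwise distance at least three. Let $f_J$ be the density of the uniform distribution on $C_J$ with respect to that on the cube. Then $f_J-1$ is a sum of $w$ distinct parities, each on $(w+1)/2$ coordinates of $J$. These functions are pairwise orthogonal and have squared norm $w$.

Answer all queries according to the uniform distribution on the cube. By Bessel's inequality, each answer is invalid for at most $w/\zeta^2$ sets $J$. Orthogonality also shows that $C_J\cap C_{J'}$ is a $1/(w+1)$ fraction of $C_J$ for $J\neq J'$. An output is therefore correct for at most one $J$. Hence $1+mw/\zeta^2\ge2n/3$, and the claim follows. □

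For $w=\Theta(\log d)$, there are polynomially many blocks, each carries a product distribution, and the lower bound is $d^{\Omega(\log d)}$.

### 4.1 The Algorithm

A *product function* is a function $\chi(y)=\prod_t\chi_t(y_t)$ on $Y$ with complex factors satisfying $|\chi_t|\le1$. We first reduce boxes to product functions.

**Lemma 2.** *For every box $B$ and $\eta\in(0,1)$, there are product functions $\chi^w$, indexed by the unit circle, and a complex measure $c$ of total variation at most $\eta^{-1/\rho}$, such that*
$$\Big|1_B(x)-\int T\chi^w(x)\,dc(w)\Big|\le\eta\qquad\text{for all }x\in X.$$

*Proof.* Let $B=\prod_tA_t$. Put $\chi^w_t=1$ on $A_t\cup\{*\}$ and $\chi^w_t=w$ elsewhere. Then $T\chi^w(x)=(1-\rho+\rho w)^K$, where $K$ is the number of coordinates with $x_t\notin A_t$.

Let $\beta=2\ln(1/\eta)$. On the strip $1/2\le\mathrm{Re}\,u\le1/(2\rho)$, consider
$$F_K(u)=(1-1/u)^Ke^{\beta(u-1)}.$$
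Since $|1-1/u|\le1$ there, $F_K$ is bounded and analytic. Hence $F_K(1)=1[K=0]$ is the average of its boundary values under the harmonic measure at $1$. This is a probability measure that does not depend on $K$.

The left boundary contributes at most $e^{-\beta/2}=\eta$ in absolute value. On the right boundary, $|1/u-\rho|=\rho$, so $1-1/u=1-\rho+\rho w$ with $|w|=1$. Also, $|e^{\beta(u-1)}|\le\eta^{-1/\rho}$ there. Let $c$ be the image, under $u\mapsto w$, of $e^{\beta(u-1)}$ times the harmonic measure on the right boundary. □

Algorithm 1 maintains a vector $\Phi_t$ of $N$ functions of the first $t$ erased coordinates. It extends this vector by one coordinate, normalizes it, and keeps the $N$ directions that are largest after applying $T$. If too many directions are large, it lowers the weight $\omega$ of the points responsible. Its parameters are
$$\tau=\frac{(\varepsilon/4)^{1+1/\rho}}{4d},\quad\sigma=\frac{\varepsilon\tau}{10},\quad N=\Big\lceil\frac{N_0}{\sigma^2}\Big\rceil,\quad M=\frac{dN}{\sigma^3},\quad\lambda=\frac1{2d(q+1)},\quad M_1=\frac M{\sqrt\lambda}.\tag{4}$$
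Each estimate uses Lemma 1 with fresh randomness.

**Algorithm 1** ERASURE COMPRESSION METHOD

**Require:** $\rho\in(0,1/2)$, $\varepsilon\in(0,1)$, and an integer $N_0\ge1$
**Input:** samples from a distribution $P$ on $X$
**Output:** a membership test for a set $S\subseteq X$ and a map $\varphi:X\to\mathbb R^N$

1. $\Phi_0\leftarrow(1,0,\dots,0)$, $\ \omega\leftarrow1$
2. **for** $t=1,\dots,d$ **do**
3. &emsp;$\Psi(y)\leftarrow\Phi_{t-1}(y)\otimes(1[y_t=a])_{a\in\Sigma\cup\{*\}}$
4. &emsp;$\hat G\leftarrow$ estimate of $\mathbb E_{P^\rho}[\Psi\Psi^\top]$ within $\lambda$
5. &emsp;$R\leftarrow\hat G+\lambda I$, $\ W\leftarrow R^{-1/2}\Psi$, $\ \bar W\leftarrow$ estimate of $TW$ within $\sigma$
6. &emsp;**loop**
7. &emsp;&emsp;$\hat H\leftarrow$ estimate of $\mathbb E_P[\omega\bar W\bar W^\top]$ within $\sigma^2$
8. &emsp;&emsp;$Q\leftarrow$ matrix whose rows are the top $N$ orthonormal eigenvectors of $\hat H$
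9. &emsp;&emsp;**if** the $N$-th largest eigenvalue of $\hat H$ is at most $\tau^2$ **then** leave the loop
10. &emsp;&emsp;$\omega\leftarrow\omega\cdot(1-|Q\bar W|^2/M_1^2)$
11. &emsp;$\Phi_t\leftarrow QW\cdot1[|QW|\le M]$
12. &emsp;$\bar\Delta\leftarrow$ estimate of $\Delta=T(|QW-\Phi_t|)$ within $\sigma$, $\ \omega\leftarrow\omega\cdot1[\bar\Delta\le2\sigma]$
13. **return** $S=\{\omega\ge1/2\}$ and an estimate $\varphi$ of $T\Phi_d$ within $\sigma$

The next theorem makes no assumption on $P$.

**Theorem 2.** *With probability $1-\delta$, Algorithm 1 has the following properties.*

*(i) It runs in time polynomial in $N_0,d,q,1/\sigma$, and $\log(1/\delta)$. Its outputs can be evaluated within the same bound, and $|\varphi|\le M$.*

*(ii) Every measure $P_0\le P$ with $\mathrm{rk}_\sigma(P_0)\le N_0$ satisfies $P_0(X\setminus S)\le\varepsilon^2$.*

*(iii) For every box $B$, there is an $a\in\mathbb R^N$ with $|a|\le2(4/\varepsilon)^{1/\rho}$ and*
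$$\mathbb E_P\big[1_S\,(1_B-\langle a,\varphi\rangle)^2\big]\le\varepsilon^2.$$

*Proof.* Assume that all estimates have the stated accuracy. With $G=\mathbb E_{P^\rho}[\Psi\Psi^\top]$, we have $G\preceq R\preceq G+2\lambda I$ and $R\succeq\lambda I$. Consequently,
$$\mathbb E_{P^\rho}[WW^\top]\preceq I,\qquad\mathbb E_{P^\rho}[\Phi_t\Phi_t^\top]\preceq I,\qquad|\Phi_t|\le M,\qquad|W|,|\bar W|\le M_1.\tag{5}$$
In particular, $\omega$ stays in $[0,1]$ and never increases.

*(i)* Each execution of line 10 lowers $\mathbb E_P\,\omega$ by
$$\mathbb E_P[\omega|Q\bar W|^2]/M_1^2\ge N(\tau^2-\sigma^2)/M_1^2.\tag{6}$$
Line 10 is therefore executed polynomially often. The functions $\Phi_t$ and $\omega$ are evaluated by following their stored recursions. All estimated functions are polynomially bounded by (5). Lemma 1 and a union bound now give the running time and justify the assumption on the estimates.

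*(ii)* Let $H_0=\int(TW)(TW)^\top dP_0$. By Jensen's inequality and (5), all eigenvalues of $H_0$ are at most one. By Definition 2, on a subspace of codimension at most $N_0$,
$$v^\top H_0v\le\sigma^2\|\langle v,W\rangle\|_{P_0^\rho}^2\le\sigma^2|v|^2.$$
Thus at most $N_0$ eigenvalues exceed $\sigma^2$, and $\mathrm{tr}(QH_0Q^\top)\le N_0+N\sigma^2\le2N\sigma^2$. It follows that
$$\int|Q\bar W|^2dP_0\le4N\sigma^2+2\sigma^2\le6N\sigma^2.$$
By comparison with (6), line 10 lowers $\int\omega\,dP_0$ by at most $7\sigma^2/\tau^2$ times the decrease of $\mathbb E_P\,\omega$. Its total effect on $\int\omega\,dP_0$ is therefore at most $0.07\varepsilon^2$.

In line 12, (5) gives $\mathbb E_P\Delta\le\mathbb E_{P^\rho}|QW|^2/M\le N/M$. Only points with $\Delta>\sigma$ lose weight, and their mass is at most $N/(M\sigma)=\sigma^2/d$. Altogether, $\int(1-\omega)\,dP_0\le0.07\varepsilon^2+\sigma^2\le\varepsilon^2/2$. Markov's inequality gives (ii).

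*(iii)* Let $\|\cdot\|_\omega$ be the norm of $L_2(\omega P)$ for the final weight $\omega$. Fix a product function $\chi$, and write $\chi_{\le t}=\prod_{u\le t}\chi_u$. We construct $a_t\in\mathbb C^N$ with
$$|a_t|^2\le(1+1/d)^t,\qquad\|T\chi_{\le t}-T\langle a_t,\Phi_t\rangle\|_\omega\le3t\tau.\tag{7}$$
Start with $a_0=(1,0,\dots,0)$. In round $t$, let $a^+=a_{t-1}\otimes\chi_t$, so that
$$\langle a^+,\Psi\rangle=\chi_t\cdot\langle a_{t-1},\Phi_{t-1}\rangle.$$
Since $|\chi_t|\le1$, (5) gives
$$|R^{1/2}a^+|^2\le\mathbb E_{P^\rho}|\langle a^+,\Psi\rangle|^2+2\lambda|a^+|^2\le(1+1/d)|a_{t-1}|^2.$$
With the last matrix $Q$ of this round, decompose $R^{1/2}a^+=Q^\top a_t+v$, where $Qv=0$. This gives the first part of (7), and $|a_t|,|v|\le2$. Moreover,
$$\chi_t\cdot\langle a_{t-1},\Phi_{t-1}\rangle=\langle a_t,\Phi_t\rangle+\langle v,W\rangle+\langle a_t,QW-\Phi_t\rangle.\tag{8}$$

Apply $T$ to (8). By the test in line 9,
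$$\|T\langle v,W\rangle\|_\omega\le2\sqrt{\tau^2+\sigma^2}+2\sigma.$$
After line 12, $\Delta\le3\sigma$ wherever $\omega>0$. The last term of (8) thus contributes at most $6\sigma$. Since $\sigma\le\tau/10$, these two bounds sum to at most $3\tau$.

The error from earlier rounds does not grow. Indeed, coordinates are erased independently, so every function $h$ of $y_1,\dots,y_{t-1}$ satisfies
$$T(\chi_th)(x)=\big((1-\rho)\chi_t(*)+\rho\chi_t(x_t)\big)\,Th(x),$$
and the factor has absolute value at most one. Taking $h=\chi_{\le t-1}-\langle a_{t-1},\Phi_{t-1}\rangle$ completes the proof of (7).

By line 13, $\|T\chi-\langle a_d,\varphi\rangle\|_\omega\le3d\tau+2\sigma\le4d\tau$. Apply this to the functions $\chi^w$ of Lemma 2 with $\eta=\varepsilon/4$. The resulting vectors $a_d(w)$ are polynomials in $w$. The vector $a=\mathrm{Re}\int a_d(w)\,dc(w)$ satisfies $|a|\le2\eta^{-1/\rho}$ and
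$$\|1_B-\langle a,\varphi\rangle\|_\omega\le\eta+4d\tau\eta^{-1/\rho}=\varepsilon/2.$$
Since $1_S\le2\omega$, (iii) follows. □

From now on, *running ECM for $(k,\kappa)$* means choosing $\rho=1/(48\kappa)$ and letting $N_0$ be the bound of Theorem 1 for the value of $\sigma$ in (4). Property (ii) then holds for all $(k,\kappa)$-mixtures $P_0\le P$. Up to factors polynomial in $\log(1/\delta)$, the running time is
$$k^{O(1)}(dq)^{O(\log d+\kappa\log(2/\varepsilon))}.\tag{9}$$

## 5 Application: Learning Weakly Convex Concepts

Throughout this section $\varepsilon,\delta\in(0,1/2)$, and the learner is given the numerical parameters of the theorems.

### 5.1 Labeled Examples

Consider any distribution of $(x,b)\in X\times\{0,1\}$, with marginal $P$ on $X$. Call $C$ *admissible* if it is a union of at most $s$ pairwise disjoint boxes, or if it is any union of at most $s$ boxes and $\mathrm{err}(C)=0$.

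**Theorem 3.** *In time $k^{O(1)}(dq)^{O(\log d+\kappa\log(s/\varepsilon))}\,\mathrm{polylog}(1/\delta)$, one can compute a classifier $h$ such that, with probability $1-\delta$,*
$$\mathrm{err}(h)\le\mathrm{err}(C)+\big(P(C)-P_0(C)\big)+\varepsilon$$
*for all admissible $C$ and all $(k,\kappa)$-mixtures $P_0\le P$. In particular, $\mathrm{err}(h)\le\mathrm{err}(C)+\varepsilon$ if either $P$ or its restriction to $C$ is a $(k,\kappa)$-mixture.*

*Proof.* Run ECM for $(k,\kappa)$ with accuracy $\varepsilon_0=\varepsilon/(4s)$. Define the convex, $1$-Lipschitz loss
$$\mathcal L(p,1)=\max\{1-p,0\},\qquad\mathcal L(p,0)=\max\{p,0\}.$$
Find $p=\langle a,\varphi\rangle$ that minimizes $\mathbb E[1_S(x)\mathcal L(p(x),b)]$ within $\varepsilon/4$, subject to $|a|\le2s(4/\varepsilon_0)^{1/\rho}$. This is stochastic convex optimization of an $M$-Lipschitz function over a ball. It takes time polynomial in the dimension, the radius, $M$, $1/\varepsilon$, and $\log(1/\delta)$ [25]. Let $h_u=1_S\cdot1[p\ge u]$. On a fresh sample, choose $u\in[0,1]$ that minimizes $\mathrm{err}(h_u)$ within $\varepsilon/4$, and return $h=h_u$. The running time follows from (9).

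Let $C=\bigcup_iB_i$ be admissible, and put $f=\sum_i1_{B_i}$. In both cases of admissibility, $\mathcal L(f(x),b)=1[1_C(x)\ne b]$ almost surely. Summing the approximations of Theorem 2 (iii) gives a feasible competitor for $p$. Therefore
$$\mathbb E[1_S\mathcal L(p,b)]\le\Pr[x\in S,\ 1_C(x)\ne b]+\varepsilon/2.$$
For uniform $u$, the left side bounds the expected error of $h_u$ on $S$. The error outside $S$ is
$$\Pr[x\notin S,\ b=1]\le\Pr[x\notin S,\ 1_C(x)\ne b]+P(C\setminus S).$$
Finally, $P(C\setminus S)\le P(C)-P_0(C)+\varepsilon_0^2$ by Theorem 2 (ii). Adding these bounds and the error in choosing $u$ proves the claim. □

### 5.2 Positive Examples Only

We now turn to Problem 1. The indicator of the neighborhood of a block does not change under a random move from a positive example. ECM supplies a space that approximates these indicators, and connectivity allows us to locate them in that space.

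**Theorem 4.** *Let $B_1,\dots,B_s$ be boxes at pairwise distance greater than $\theta\ge2$, and let $P$ be a distribution supported on their union. Suppose that $P$ is a $(k,\kappa)$-mixture and that its conditional distribution on each block of positive mass is $\Lambda$-connected. Then Problem 1 can be solved with probability $1-\delta$ in time*
$$k^{O(1)}(dq)^{O(\kappa\log(sdq\Lambda/(\varepsilon\delta)))}.$$
*In particular, the output is $\theta$-convex, has at most $s$ blocks, and is contained in the target.*

*Proof.* Put
$$m=\Big\lceil\frac{4sdq}{\varepsilon\delta}\Big\rceil,\qquad\gamma=\frac\delta{1600\Lambda sm},\qquad\xi^2=\frac{\gamma\delta}{1408\,sqm}.$$

*Features.* Let $x\sim P$, let $x'$ be a random move from $x$, and let $\nu$ be the law of $x'$. Shifting a coordinate preserves spectral independence, so $\nu$ is a $(kdq,\kappa)$-mixture. Also $P\le q\nu$, since $x'=x$ with probability $1/q$. Run ECM on $\nu$ for $(kdq,\kappa)$ with accuracy $\varepsilon_0=\xi/(4d)$, and replace $\varphi$ by $1_S\varphi$. By Theorem 2 (ii) and (iii), every box is now approximated within $\sqrt2\,\varepsilon_0$ in $L_2(\nu)$.

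Let $g_i$ be the indicator of the points at distance at most one from $B_i$. This set is a disjoint union of at most $d+1$ boxes. Hence there is a vector $a_i$ with
$$\|g_i-\langle a_i,\varphi\rangle\|_\nu\le\xi,\qquad|a_i|\le A:=2(d+1)(4/\varepsilon_0)^{1/\rho}.\tag{10}$$
The blocks are at distance at least three, so $g_i(x)=g_i(x')=1_{B_i}(x)$ almost surely.

*Embedding.* Define the quadratic forms
$$G(c)=\mathbb E\langle c,\varphi(x)\rangle^2,\qquad E(c)=\mathbb E\langle c,\varphi(x)-\varphi(x')\rangle^2.$$
Compute estimates $\hat G,\hat E$ within operator norm $\zeta=\xi^2/A^2$. We allow total failure probability $\delta/4$ for ECM and these estimates. Let $R(c)=\hat E(c)+\zeta|c|^2$. Then
$$E\le R,\qquad|G-\hat G|\le R.\tag{11}$$
Choose a basis that is orthogonal for both $\hat G$ and the positive definite form $R$. Let $V$ be spanned by the basis vectors with $R\le\gamma\hat G$, and $V'$ by the others. Take a $\hat G$-orthonormal basis $c_1,\dots,c_n$ of $V$, and define
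$$F(x)=\big(\langle c_1,\varphi(x)\rangle,\dots,\langle c_n,\varphi(x)\rangle\big).$$

*$F$ is nearly constant on blocks.* By (11), every $c\in V$ satisfies $G(c)\ge\hat G(c)/2$ and $E(c)\le\gamma\hat G(c)\le2\gamma G(c)$. If $n>s$, there is a nonzero $c\in V$ for which $\langle c,\varphi\rangle$ has mean zero on every block of positive mass. Connectivity then gives $0<G(c)\le\Lambda E(c)\le2\gamma\Lambda G(c)$, a contradiction. So $n\le s$.

Let $\bar F(x)$ be the conditional mean of $F$ on the block containing $x$. Applying connectivity to each coordinate of $F$ gives
$$\mathbb E|F(x)-\bar F(x)|^2\le\Lambda\sum_jE(c_j)\le\Lambda\gamma s.\tag{12}$$

*$F$ separates blocks.* By (10) and $P\le q\nu$, we have $E(a_i)\le4q\xi^2$. Hence $R(a_i)\le4q\xi^2+2\xi^2\le5q\xi^2$. Write $a_i=v+v'$ with $v\in V$ and $v'\in V'$. By (11),
$$G(v')\le(1/\gamma+1)R(v')\le10q\xi^2/\gamma.$$
Let $u_i$ be the coordinate vector of $v$ in the basis $c_1,\dots,c_n$. Then $|u_i|^2\le\hat G(a_i)\le(1+\sqrt q\,\xi)^2+\xi^2\le4$, and
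$$\mathbb E\big(1_{B_i}(x)-\langle u_i,F(x)\rangle\big)^2\le22q\xi^2/\gamma.\tag{13}$$

*Output.* Draw $m$ fresh examples. By (12), (13), and Markov's inequality, with probability at least $1-\delta/2$ all of them satisfy
$$|F(x)-\bar F(x)|\le\tfrac1{20},\qquad|1_{B_i}(x)-\langle u_i,F(x)\rangle|\le\tfrac14\quad\text{for all }i.$$
The images of two examples from the same block are then within distance $1/10$. Since $|u_i|\le2$, the images of examples from different blocks are at distance at least $1/4$. Linking examples whose images are within distance $1/5$ therefore partitions the sample exactly by blocks. Return the smallest box containing each part.

These boxes lie in distinct blocks. A point $x\in B_i$ is uncovered only if, for some $t$, no example from $B_i$ has the value $x_t$ in coordinate $t$. With $p_{ita}=\Pr[x\in B_i,\ x_t=a]$, the expected mass of such points is at most
$$\sum_{i,t,a}p_{ita}(1-p_{ita})^m\le sdq/m\le\varepsilon\delta/4.$$
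It exceeds $\varepsilon$ with probability at most $\delta/4$. The failure probabilities sum to at most $\delta$, and the running time follows from (9) and Lemma 1. □

Proposition 1 gives the statement announced in the introduction.

**Corollary 1.** *Let $\theta\ge2$, and consider $\theta$-convex Boolean functions with at most $s$ blocks, each carrying a $\kappa$-mixing distribution. They can be learned from positive examples by $\theta$-convex hypotheses with at most $s$ blocks, no false positives, and false negative rate at most $\varepsilon$. The learner succeeds with probability $1-\delta$ and runs in time $d^{O(\kappa\log(\kappa sd/(\varepsilon\delta)))}$.*

If $p_{ita}>\varepsilon$ for every value $a$ that block $i$ permits in coordinate $t$, then the output of Theorem 4 equals the target.

## 6 Concluding Remarks

Under the mixing assumptions of Section 3, both learning problems suggested by [27] have quasi-polynomial solutions in Hamming spaces. For constant $\kappa$ and polynomially many blocks, Proposition 3 shows that statistical query algorithms cannot improve the order of the exponent in Corollary 1. Spectral independence is used only to bound the erasure rank, so Theorem 2 applies equally to any other distributions of small erasure rank.

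The results have limitations. They are not distribution-free: Theorem 3 holds for every distribution, but it pays for the part of the target that no $(k,\kappa)$-mixture accounts for. Its hypothesis is not a union of boxes. The constants in the exponents are large, and we make no claim about practical performance.

It remains open whether separated blocks can be learned in quasi-polynomial time under arbitrary distributions, or under inverse-polynomial connectivity alone. Two further questions are whether Theorem 4 can tolerate outliers between the blocks, and whether Theorem 1 has a counterpart for continuous alphabets.

## References

1. Alev, V.L., Lau, L.C.: Improved analysis of higher order random walks and applications. In: STOC (2020)
2. Anari, N., Liu, K., Oveis Gharan, S.: Spectral independence in high-dimensional expanders and applications to the hardcore model. In: FOCS (2020)
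3. Blais, E., O'Donnell, R., Wimmer, K.: Polynomial regression under arbitrary product distributions. Machine Learning **80** (2010)
4. Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., Rudich, S.: Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In: STOC (1994)
5. Chandrasekaran, G., Gaitonde, J., Moitra, A., Vasilyan, A.: Low-degree learning from localization schemes. arXiv:2604.06109 (2026)
6. Chen, S., Moitra, A.: Beyond the low-degree algorithm: Mixtures of subcubes and their applications. In: STOC (2019)
7. Chen, Z., Liu, K., Vigoda, E.: Optimal mixing of Glauber dynamics: Entropy factorization via high-dimensional expansion. In: STOC (2021)
8. De, A., Diakonikolas, I., Servedio, R.A.: Learning from satisfying assignments. In: SODA (2015)
9. De, A., O'Donnell, R., Servedio, R.A.: Sharp bounds for population recovery. Theory of Computing **16** (2020)
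10. Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A., Stewart, A.: Robust estimators in high dimensions without the computational intractability. In: FOCS (2016)
11. Ekin, O., Hammer, P.L., Kogan, A.: Convexity and logical analysis of data. Theoretical Computer Science **244**, 95–116 (2000)
12. Eldan, R., Koehler, F., Zeitouni, O.: A spectral condition for spectral gap: Fast mixing in high-temperature Ising models. Probability Theory and Related Fields **182** (2022)
13. Feldman, J., O'Donnell, R., Servedio, R.A.: Learning mixtures of product distributions over discrete domains. SIAM Journal on Computing **37** (2008)
14. Feng, W., Yang, X., Yu, Y., Zhang, Y.: Learning $\mathsf{AC}^0$ under locally sampleable graphical models. arXiv:2607.08303 (2026)
15. HaoChen, J.Z., Wei, C., Gaidon, A., Ma, T.: Provable guarantees for self-supervised deep learning with spectral contrastive loss. In: NeurIPS (2021)
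16. Horn, A.: On the singular values of a product of completely continuous operators. Proceedings of the National Academy of Sciences **36** (1950). See also [17, Section 3.3]
17. Horn, R.A., Johnson, C.R.: Topics in Matrix Analysis. Cambridge University Press (1991)
18. Kalai, A.T., Klivans, A.R., Mansour, Y., Servedio, R.A.: Agnostically learning halfspaces. SIAM Journal on Computing **37** (2008)
19. Kaufman, T., Oppenheim, I.: High order random walks: Beyond spectral gap. Combinatorica **40** (2020)
20. Klivans, A.R., Servedio, R.A.: Learning DNF in time $2^{\tilde O(n^{1/3})}$. Journal of Computer and System Sciences **68** (2004)
21. Kothari, P.K., Steinhardt, J., Steurer, D.: Robust moment estimation and improved clustering via sum of squares. In: STOC (2018)
22. Moitra, A., Saks, M.: A polynomial time algorithm for lossy population recovery. In: FOCS (2013)
23. Nisan, N., Szegedy, M.: On the degree of Boolean functions as real polynomials. Computational Complexity **4** (1994)
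24. Oseledets, I.V.: Tensor-train decomposition. SIAM Journal on Scientific Computing **33** (2011)
25. Shalev-Shwartz, S., Ben-David, S.: Understanding Machine Learning. Cambridge University Press (2014)
26. Stadtländer, E., Horváth, T., Wrobel, S.: Learning weakly convex sets in metric spaces. In: ECML PKDD (2021). Extended version: arXiv:2105.06251
27. Stadtländer, E., Horváth, T., Wrobel, S.: The local convexification method and its application to learning weakly convex Boolean functions
28. Verbeurgt, K.: Learning DNF under the uniform distribution in quasi-polynomial time. In: COLT (1990)
29. White, S.R.: Density matrix formulation for quantum renormalization groups. Physical Review Letters **69** (1992)
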